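# THE ADDITIVE ALGORITHM WITH PERFECT STOP SIGNALS

Claude

*Autonomous unpublished manuscript*

Suppose that Balas' additive algorithm could abandon every branch containing no feasible solution better than the best one known. Up to a factor of order $n$, its number of iterations would then be the number of times it lowers its ceiling. We study this number for programs with $n$ zero-one variables and $m$ constraints. Under Balas' criterion for choosing variables it can be of order $2^n/\sqrt n$. Under a uniformly random choice among the free variables its expectation never exceeds $e^{2\sqrt n}$. There also exists a deterministic criterion, independent of the data, that keeps it below $O(mn^3)\,e^{2\sqrt n}$ on all programs at once. The constant 2 is optimal among criteria that ignore the solutions already found and ignore either the costs or the constraints. Finally, under a cryptographic hypothesis, no polynomial-time criterion makes the number polynomial, whatever it reads.

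---

THE ADDITIVE algorithm of BALAS [1] has two working parts. A *criterion* selects the next variable to receive the value 1, and *stop signals* identify branches that may be abandoned. Balas attributed the efficiency of the method largely to the signals and regarded the criterion as replaceable. The strengthening of the signals began at once, with the note of GLOVER AND ZIONTS [2].

We ask what remains when this strengthening has been carried to its limit. *If the stop signals were perfect, how many iterations would the algorithm need, and under which criterion?* In present-day terms, how often must depth-first branch-and-bound replace its incumbent?

The exponential lower bounds of JEROSLOW [3], CHVÁTAL [4], and DEY, DUBEY, AND MOLINARO [5] do not answer this question, since they exploit weak signals. SMITH [6] treats search strategies on random trees rather than in the worst case.

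The closest earlier work concerns the simplex method. KALAI [7] and MATOUŠEK, SHARIR, AND WELZL [8] proved subexponential bounds for a randomized pivot rule (*see* also reference 9), and our first theorem transfers their argument to enumeration. The lower bounds of MATOUŠEK [10] and of FRIEDMANN, HANSEN, AND ZWICK [11] concern that rule and close variants of it. Our main contributions are a single deterministic criterion that serves all programs of a given size, and lower bounds that hold for whole classes of criteria. We know of no earlier results of either kind for implicit enumeration.

## BASIC IDEAS AND OUTLINE OF THE RESULTS

As in reference 1, the problem is to minimize $cx$ subject to

$$Ax\le b,\qquad x_j=0\text{ or }1,\qquad (j\in N=\{1,\dots,n\})\tag{1}$$

where the data are real, $A$ has $m$ rows, and $c\ge0$. A feasible solution that lowers the ceiling will be called a *record*, and $Z$ will denote the number of records in a run. No valid stop signal can suppress a record. Thus $Z$ measures the work that stronger signals cannot remove.

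The governing quantity is

$$L_n=\sum_{k=0}^n\binom nk\frac1{k!}\le\sum_{k\ge0}\frac{n^k}{(k!)^2}\le e^{2\sqrt n}.\tag{2}$$

It is the expected number of increasing subsequences of a random permutation, and is of order $n^{-1/4}e^{2\sqrt n}$ [12]. It has also appeared in a different problem about branching, the counting of nondominated sets of variables [13].

The upper bounds rest on two observations. Once the branch $x_j=1$ has been searched for a random $j$, a random portion of the other variables can no longer occur in a better solution. Moreover, at most $n$ branches are pending at any time, so large values of $Z$ are exponentially unlikely. One set of random choices can therefore serve all programs simultaneously.

For the lower bounds we hide an order of importance among the variables. It is hidden in the costs, in the constraints, or behind a cryptographic key, according to what the criterion is able to read.

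## SOME DEFINITIONS AND NOTATIONS

A *node* is a pair $(J,F)$ of disjoint subsets of $N$. The variables in $J$ are fixed at 1, those in $F$ are *free*, and the others are fixed at 0. The zero-one vectors that agree with these values form the *face* of the node. We write $x^J$ for the vector with support $J$.

The search starts at $(\emptyset,N)$ with ceiling $z^*=\infty$, and treats a node as follows.

*Step 1.* If $x^J$ is feasible, leave the node. Before doing so, if $cx^J<z^*$, make $x^J$ a record and set $z^*=cx^J$.

*Step 2.* If $F=\emptyset$, or if a stop signal is given, leave the node.

*Step 3.* Let the criterion choose $j\in F$. Search the child $(J\cup\{j\},F-\{j\})$, and then the child $(J,F-\{j\})$.

A signal may be given only if the face contains no feasible point of cost below $z^*$. The signals are *perfect* if they are given in every such case. After a node has been searched, the ceiling is the smaller of its former value and the least feasible cost in the face.

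With perfect signals, every node that reaches step 3 is an ancestor of a node where a record is made. The number $V$ of nodes visited therefore satisfies

$$Z\le V\le 2nZ+1.\tag{3}$$

A criterion is a function of the node and possibly of a random seed. It may also *read* the costs $c$, the constraints $(A,b)$, or the list of records made so far. For any such criterion the list of records is independent of the signals, since a signal only skips a search that would have left the list unchanged.

Balas' own algorithm has two further features. It chooses only among *improving* variables, those with a negative coefficient in a constraint violated by $x^J$. It also fixes some variables without branching (his sets $D_s$ and his steps 4 and 7). These fixings are instances of a *reduction*: the replacement of a face by a smaller face that retains a cheapest feasible point below the ceiling, if there is one. Reductions are admitted in Theorem 1 and in the examples. The other theorems concern steps 1–3 as stated.

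A point *precedes* a node if it lies in a face that branches off the path to that node and is searched earlier.

## STATEMENT OF THE RESULTS

All four theorems hold for arbitrary stop signals. By (3), they bound the total number of nodes when the signals are perfect.

**THEOREM 1.** *If $j$ is chosen uniformly from $F$, independently at each node, then $\mathrm EZ\le L_n$ for every problem (1), whatever reductions are used. If $A\le0$, the same holds for a uniform choice among the improving free variables.*

The condition $A\le0$ cannot be dropped from the last sentence (Example 2).

**THEOREM 2.** *For all $n$ and $m$ there exists a deterministic criterion, depending on the node alone, such that*

$$Z<8(m+1)\,n(n+1)^2L_n$$

*for every problem with $n$ variables and at most $m$ constraints. It has a description of length polynomial in $n$ and $m$, from which it can be evaluated in polynomial time.*

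The next theorem shows that both bounds are nearly sharp. It places no limit on computing power.

**THEOREM 3.** *Consider a criterion, possibly randomized, that does not read the records.*

*(a) If it does not read the costs, then $\mathrm EZ\ge L_n/(n+1)$ for some problem whose only constraint has the form $\sum_jx_j\ge k$.*

*(b) If it does not read the constraints, then $\mathrm EZ\ge e^{(2-o(1))\sqrt n}$ for some problem with one constraint. If it is also deterministic and $\log m=o(n)$, then $Z\ge m\,e^{(2-o(1))\sqrt n}$ for some problem with at most $m$ constraints.*

*In all these problems every entry of $A$ is negative.*

Thus, for $\log m=o(n)$, the best worst-case value of $Z$ among deterministic criteria that read at most the costs is $m\,e^{(2+o(1))\sqrt n}$.

There remain criteria that learn from the records, or that read everything. For the latter some hypothesis is needed: if P = NP, a polynomial-time criterion can go straight to an optimal solution. We assume a subexponentially secure *verifiable random function with unique proofs*. The notion is due to MICALI, RABIN, AND VADHAN [14]; *see* references 14 and 15 for candidate constructions.

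**HYPOTHESIS V.** There are a constant $0<\varepsilon<1$, a polynomial-time predicate Ver, and for each $\kappa$ a distribution of keys $K$ of polynomial length, with the following properties.

(i) For each key $K$ and binary word $u$ of length less than $\kappa$, exactly one pair $(a,\tau)$ satisfies $\mathrm{Ver}(K,u,a,\tau)$. The *value* $a$ has $\kappa$ bits, and the *proof* $\tau$ has a fixed polynomial length.

(ii) Let a circuit of size at most $2^{\kappa^\varepsilon}$ receive a random key and obtain the pairs of words of its choice. Let it then name a word it has not asked about, and receive either the value of that word or $\kappa$ random bits. For large $\kappa$, its probabilities of accepting in the two cases differ by at most $2^{-\kappa^\varepsilon}$.

**THEOREM 4.** *Consider a criterion, possibly randomized, that may read the costs and the records, and may even decide which child is searched first.*

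*(a) If it does not read the constraints, then for large $n$ some problem, with possibly exponentially many constraints, has $\mathrm EZ\ge2^{\delta\sqrt n}$. Here $\delta>0$ is an absolute constant.*

*(b) Suppose that it may read the constraints too, but runs in time polynomial in the length of what it reads. Under Hypothesis V, for infinitely many $n$ some problem of encoding length polynomial in $n$ has $\mathrm EZ\ge2^{n^{\delta'}}$. Here $\delta'>0$ does not depend on the criterion.*

## PROOFS OF THE UPPER BOUNDS

*Proof of Theorem 1.* The argument is that of references 7 and 8. From $\sum_{i<u}\binom ik=\binom u{k+1}$ one obtains

$$L_0=1,\qquad L_u=L_{u-1}+\frac1u\sum_{i=0}^{u-1}L_i.\tag{4}$$

Consider any node, entered with any ceiling. Let $Y$ be the set of feasible points of its face with cost below the ceiling. Let $U$ be the set of free variables that equal 1 at some point of $Y$, and put $u=|U|$. We prove by induction on $|F|$ that the search of this node makes at most $L_u$ records in expectation.

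If the node is left in step 1 or 2, there is at most one record. A reduction decreases $|F|$ and does not enlarge $U$. If step 3 chooses $j\notin U$, the first child makes no record, and the induction hypothesis applies to the second.

Conditionally on $j\in U$, the choice is uniform on $U$. The first child contributes at most $L_{u-1}$ and leaves the ceiling at

$$\mu_j=\min\{cx\mid x\in Y,\ x_j=1\}.$$

The set $U$ of the second child is therefore contained in $\{l\in U\mid\mu_l<\mu_j\}$. If $j$ is $i$th in a nondecreasing arrangement of the $\mu_l$, this set has at most $i-1$ elements. Averaging over $i$ and using (4) completes the induction.

Now let $A\le0$. Constraints satisfied by $x^J$ hold throughout the face, and the nonimproving free variables do not occur in the other constraints. Since $c\ge0$, fixing these variables at 0 is a reduction. This proves the last assertion. ∎

*Proof of Theorem 2.* First use the random criterion, without reductions, and put $\Lambda=nL_n$. Just after any record, at most $n$ nodes await their search. By the preceding proof, the conditional expectation of the number of further records is at most $\Lambda$.

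For $t\ge2$, classify the $t$-element sets of records by their last member but one. This gives

$$\mathrm E\binom Zt=\mathrm E\sum_{s=1}^Z\binom{s-1}{t-2}(Z-s)\le\Lambda\,\mathrm E\sum_{s=1}^Z\binom{s-1}{t-2}=\Lambda\,\mathrm E\binom Z{t-1}.$$

Since $\mathrm EZ\le\Lambda$, we have

$$\mathrm E\binom Zt\le\Lambda^t.\tag{5}$$

Whether a given point $x$ is a record depends only on the choices made at the at most $n$ nodes on its path. Indeed, the first feasible $x^J$ on the path must be $x$, and all feasible points preceding that node must cost more. Hence $\binom Zt$ is a sum of indicators of events, each of which prescribes the choices at no more than $tn$ distinct nodes.

Take a prime $p$ with $3^n\le p\le2\cdot3^n$, and number the nodes by their ternary codes. Let $f$ be a uniformly random polynomial of degree less than $tn$ modulo $p$. At node number $\nu$, choose the element of $F$ in position $f(\nu)\bmod|F|$.

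Any $tn$ of these choices are independent, and each outcome has probability at most $(1+n/p)/|F|$. The probability of each of our events therefore grows by a factor of at most $(1+n/p)^{tn}\le2^t$. Using (5) and $\binom Zt\ge(Z/t)^t$ for $Z\ge t$, we find for the new criterion

$$\Pr(Z\ge4t\Lambda)\le(2\Lambda)^t/(4\Lambda)^t=2^{-t}.\tag{6}$$

We finish with a counting argument in the manner of ADLEMAN [16]. For a given $f$, the number $Z$ depends only on the feasible set and on the comparisons between costs of zero-one vectors. These are determined by the signs of all linear forms with coefficients $0,\pm1$, evaluated on $c$ and on each row of $(A,b)$.

By the usual count of the faces of an arrangement, $H$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ sign patterns. Here $D\le n+1$ and, up to sign, $H\le(3^{n+1}-1)/2$. The problems thus fall into at most $3^{(m+1)(n+1)^2}$ classes. Taking $t=2(m+1)(n+1)^2$ in (6), we see that some $f$ gives $Z<4t\Lambda$ on every class. ∎

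## PROOFS OF THE LOWER BOUNDS

For Theorem 3 we shall need three lemmas.

**LEMMA 1.** *Let the face $Q$ of a node contain a feasible point $x$ that is cheaper than every feasible point preceding the node. Suppose that no node on the path to it has a feasible $x^J$ other than $x$. Then $Q$ contains a record.*

*Proof.* As the search descends the path, the branches completed on the way leave the ceiling above $cx$. Hence no signal stops the descent. Either it meets a node with $x^J=x$, and records $x$, or it reaches $Q$, whose search lowers the ceiling. ∎

Once the data and the seed are fixed, a criterion that does not read the records defines a complete binary tree of depth $n$. Given such a tree, assign to the variables independent, identically distributed *levels* $\lambda_j\ge0$. Call a downward path *good* if each variable set to 0 on it has a positive level, greater than that of every variable set to 1 later on it. Let $\alpha_k$ be the probability that $k$ independent levels are positive and strictly decreasing.

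**LEMMA 2.** *From a node with at least $h$ free variables, the expected number of good paths of length $h$ is at least $\sum_k\binom hk\alpha_k$.*

*Proof.* For $S\subseteq\{1,\dots,h\}$, descend as follows, starting with $\theta=\infty$. Let $\lambda$ be the level of the current branching variable. At a step in $S$, require $0<\lambda<\theta$, set the variable to 0, and put $\theta=\lambda$. At any other step, set the variable to 1 if $\lambda<\theta$, and to 0 otherwise.

Each step reads a new variable, so all requirements are met with probability $\alpha_{|S|}$. The path is then good. It determines $S$, as the set of steps that assign 0 to a variable of lower level than all those assigned 0 before. ∎

The next lemma is a robust form of the fact, going back to ERDŐS AND RÉNYI [17], that random subset sums cover a finite abelian group.

**LEMMA 3.** *Let $0<\gamma<1$ and $s=\lceil16^{1/\gamma}\rceil$. Let $p$ be a prime with $s<p<2^{n/(2s+1)}$. There are $r_1,\dots,r_n\in\{0,\dots,p-1\}$ such that the subset sums of any $\lceil\gamma n\rceil$ of them cover all residues modulo $p$.*

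*Proof.* Choose the $r_j$ independently and uniformly. For $|D|=\lceil\gamma n\rceil$ and $\xi\not\equiv0$, put

$$\Pi(D,\xi)=\prod_{j\in D}|\cos(\pi\xi r_j/p)|.$$

Since $s<p$, each factor has $2s$-th moment $\binom{2s}s4^{-s}\le s^{-1/2}$. Therefore $\Pr(\Pi\ge1/p)\le p^{2s}4^{-n}$. There are fewer than $2^np$ pairs $(D,\xi)$, so some choice makes every $\Pi$ less than $1/p$.

By Fourier inversion, the number of subsets of $D$ with a prescribed sum modulo $p$ is then at least $p^{-1}2^{|D|}\bigl(1-\sum_{\xi\not\equiv0}\Pi(D,\xi)\bigr)>0$. ∎

*Proof of Theorem 3.* (a) Take the levels uniform on $(0,1)$, so that $\alpha_k=1/k!$. Give the variables the costs $2,4,\dots,2^n$ in increasing order of level. The tree does not depend on the levels, and the end of a good path of length $n$ is cheaper than every point preceding it.

The probability that the path with a given sequence of zeros and ones is good is the same in every tree. So is the expected number $G_k$ of good paths of length $n$ with exactly $k$ ones. By Lemma 2, $\sum_kG_k\ge L_n$.

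Choose $k$ with $G_k\ge L_n/(n+1)$, and impose $\sum_jx_j\ge k$. By Lemma 1, each good path with $k$ ones ends in a record. Averaging over the levels gives the required cost vector.

(b) We treat both assertions together, with $m=1$ for the first. Fix $0<\epsilon<1/2$, let $n$ be large, and put

$$q=\lceil n^{2/3}\rceil,\quad W=(n+1)^q,\quad g=\lfloor\log_2m\rfloor,\quad h=n-g-\lceil\epsilon n\rceil.$$

Take a prime $p$ between $2^gW$ and $2^{g+1}W$. Since $\log p=o(n)$, Lemma 3 applies with $\gamma=\epsilon^2/2$. Put $c_j=2p+r_j$. For each seed the tree is now determined. Number its faces at depth $g$ as $Q_0,\dots,Q_{2^g-1}$, in the reverse of the order of search.

Let each level be 0 with probability $\epsilon$, and otherwise uniform on $\{1,\dots,q\}$. Put $w_j=0$ if $\lambda_j=0$, and $w_j=(n+1)^{\lambda_j-1}$ otherwise. For $x\in Q_i$ define $\phi(x)=iW+wx$. Then $wx<W$ and $0\le\phi<p$.

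For each integer $T$ with $0\le T<3n$, consider the problem whose feasible points are given by

$$cx\ge Tp+\phi(x).\tag{7}$$

Let $\Delta_i(x)$ be the number of fixed variables of $Q_i$ with which $x$ disagrees; it is an affine function of $x$. Condition (7) is equivalent to the $2^g\le m$ linear constraints

$$cx-wx+p\Delta_i(x)\ge Tp+iW.\qquad(0\le i<2^g)$$

Indeed, the constraint with $\Delta_i(x)=0$ is (7), and it implies the others. Every variable has a positive coefficient on the left, so the entries of $A$ are negative. For $g=0$ the problem does not depend on the seed.

Consider a good path of length $h$ from some $Q_i$, ending at $(J,F)$. The levels in $F$ are independent of those on the path. With probability at least $1/2$, at least $\gamma n$ of them are 0.

In that event, Lemma 3 lets us add variables of level 0 from $F$ to $J$, obtaining a point $x$ with $cx\equiv\phi(x^J)=\phi(x)\pmod p$. For one of the admitted values of $T$, this point satisfies (7) with equality.

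Every point $y$ preceding $(J,F)$ has $\phi(y)>\phi(x)$. Either $y$ lies in a face $Q_{i'}$ with $i'>i$, or it leaves the good path at a variable $j$ with $y_j=1$ and $x_j=0$. In the latter case $w_j$ exceeds the total weight of the later ones of $x$. Thus, if $y$ is feasible, it costs more than $x$. A point whose support is a proper subset of that of $x$ costs less than $Tp$, and is infeasible.

By Lemma 1, the face of $(J,F)$ contains a record for this $T$. These faces are disjoint. By Lemma 2, the average of $Z$ over the levels and over $T$ is therefore at least

$$\frac{2^g}{6n}\sum_k\binom hk\binom qk\Bigl(\frac{1-\epsilon}q\Bigr)^k.$$

Take $k=\lfloor\sqrt{(1-\epsilon)h}\rfloor=(1-\epsilon-o(1))\sqrt n$. As $k=o(q)$, the corresponding term equals

$$e^{-o(k)}\,\frac{((1-\epsilon)h)^k}{(k!)^2}=e^{(2-o(1))k}.$$

Since $2^g>m/2$ and $\epsilon$ is arbitrary, the theorem follows. ∎

A criterion that reads the records might learn the levels. For Theorem 4 we therefore use a hidden order that is drawn afresh in each branch. Recursively built cube orientations serve a similar purpose in the work of SCHURR AND SZABÓ [18].

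Divide the variables into $\ell$ *blocks*, and let $d<\ell/2$. Give each binary word of length less than $d$ a *label* $(B,\sigma)$, consisting of a block $B$ and a value $\sigma\in\{0,1\}$. A word $v$ of length at most $d$ *pins* $B$ to $\sigma$ if, for some $i$, we have $v_i=0$ and the label of $v_1\cdots v_{i-1}$ is $(B,\sigma)$. A point *obeys* $v$ if it equals $\sigma$ throughout $B$ whenever $v$ pins $B$ to $\sigma$.

Read words as binary integers, with the first digit most significant. For a face $Q$, let $\rho(Q)$ be the least word of length $d$ obeyed by some point of $Q$. A word remains obeyed when ones are appended to it. Hence $\rho(Q)$ can be computed digit by digit, using only the labels of its own prefixes.

We shall construct problems with the following two properties, for a constant $C$. A block is *touched* at a node if one of its variables is fixed there.

(I) Each feasible point $x$ obeys some word $v$ of length $d$ with $cx\ge C+v$.

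(II) If a node has at most $2d$ touched blocks, then its $x^J$ is infeasible, and its face $Q$ contains a feasible point of cost $C+\rho(Q)$.

*The walk.* We follow a path of the actual search, carrying a word $u$ that is initially empty. At the current face $Q$ we maintain the condition

$$u\text{ is a prefix of }\rho(Q),\text{ and no preceding point obeys a word }u'\le u\text{ of the same length as }u.\tag{8}$$

Suppose that the criterion chooses a variable $j$ of block $B$.

1. If $u$ pins $B$ to $\sigma$, pass to the child with $x_j=\sigma$. All points of $Q$ that obey $u$ lie in this child, and no point of $Q$ obeys a smaller word of that length. So (8) is preserved.

2. If $u$ does not pin $B$, pass to the child searched first. Changing $x_j$ does not affect obedience to $u$, and there are no new preceding points. So (8) is preserved.

If $B$ is neither pinned nor touched, we call the node a *fork*. At a fork, instead of applying rule 2, we may attempt a *turn of length $i$*. This consists of $i$ *exposures*, each of which looks at the label of the current $u$ and then appends to $u$ the next digit of $\rho(Q)$. Exposures preserve (8).

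The turn requires that the first $i-1$ labels concern blocks other than $B$, and that the last be $(B,\sigma)$, where $\sigma$ is the value of $x_j$ in the child searched second. The walk fails as soon as a requirement is violated. If all are met, the last digit is 0, because $B$ was neither touched nor pinned. Rule 1 then takes the walk to the second child.

Put $k=\lfloor d/(2\sqrt\ell)\rfloor$. A *plan* selects $k$ of the first $d$ forks for turns, and assigns them positive lengths with sum at most $d$. There are $\binom dk^2$ plans. The walk of a plan *succeeds*, and ends, on leaving its $d$th fork.

A block first becomes touched either at a fork or while pinned by $u$. So at most $2d$ blocks are ever touched. By (I), (II), and (8), each node of the walk has an infeasible $x^J$ and contains a feasible point cheaper than all preceding feasible points. The search therefore does branch there, and the walk is well defined.

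For a uniformly random label, the requirement of an exposure holds with probability $\beta=1-1/\ell$ or $\beta=1/(2\ell)$, according to its kind. For a given plan, let $E_t$ be the event that the first $t$ requirements are met, and let $\beta_t$ be the number $\beta$ belonging to the $t$th.

**LEMMA 4.** *Let a random problem, with its labels, always satisfy (I) and (II). Suppose that for every plan and every $t$,*

$$\Pr(E_t)\ge\beta_t\Pr(E_{t-1})-\eta.\tag{9}$$

*Then $\mathrm EZ\ge2^{k-1}-d\,4^d\eta$.*

*Proof.* By Lemma 1, the last face of a successful walk contains a record. Consider two successful plans, and the first fork at which they differ. They cannot both turn there with different lengths, so they enter different children. Their last faces are thus disjoint, and $Z$ is at least the number of successful plans.

By (9), a plan succeeds with probability at least

$$(2\ell)^{-k}(1-1/\ell)^d-d\eta\ge\tfrac12(2\ell)^{-k}-d\eta.$$

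Finally, $\binom dk^2\le4^d$, and $\binom dk\ge(2\sqrt\ell)^k$ by the choice of $k$. ∎

To verify (9) we shall use the following observation. The next choice of the criterion can be found by carrying out the search in the faces that precede the current node. By (8), points of these faces obey no word beginning with $u$. We shall see in each construction that this search needs no information about any word beginning with $u$. Since $u$ only grows, a word has then never been consulted before its exposure.

*Proof of Theorem 4.* (a) Let the blocks be the single variables, so that $\ell=n$. Put $d=\lfloor n/2000\rfloor$ and $n_1=\lfloor n/3\rfloor$, and take a prime $p$ between $2^d$ and $2^{d+1}$. For large $n$, Lemma 3 applies to $n_1$ variables with $\gamma=1/2$.

Put $c_j=r_j$ for $j\le n_1$, and $c_j=p$ otherwise. Let $T=n_1+3d$ and $C=Tp$. Draw the labels independently and uniformly, and declare $x$ feasible if $cx\ge C+\rho(\{x\})$. Like every set of zero-one vectors, this set can be described by at most $2^n$ linear constraints.

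Property (I) is immediate. For (II), first note that $cx^J\le2dp<C$. Next fix the variables pinned by $\rho(Q)$, so that at most $3d$ variables are fixed in all. At least half of the first $n_1$ variables remain free. Use them to make the cost congruent to $\rho(Q)$ modulo $p$.

The cost is now $\rho(Q)+T'p$ with $0\le T'<T$. At least $n-n_1-3d\ge T$ variables of cost $p$ are still free. Setting $T-T'$ of them to 1 gives a feasible point of cost $C+\rho(Q)$.

The feasibility of a preceding point $x$ is decided by the labels of the prefixes of $\rho(\{x\})$, none of which begins with $u$. The criterion does not read the constraints. Each exposed label is therefore uniform given all that was consulted before, and (9) holds with $\eta=0$. Since $k$ is of order $\sqrt n$, Lemma 4 and averaging over the labels prove (a).

(b) Put $d=\lfloor\kappa^{\varepsilon/2}\rfloor$, and let $\ell$ be a power of 2 with $8d\le\ell<16d$. Draw a key $K$. The label of a word is encoded by the first $\log_2(2\ell)$ bits of its value.

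Consider a Boolean circuit whose inputs are a word $v$ of length $d$ and $d$ pairs $(a_i,\tau_i)$, and which checks $\mathrm{Ver}(K,v_1\cdots v_{i-1},a_i,\tau_i)$ for all $i\le d$. Let $y_1,\dots,y_R$ be its inputs and gate values, with $y_i=v_i$ for $i\le d$. The number $R$ is polynomial in $\kappa$. Polynomially many linear inequalities in zero-one variables $y_t$ express that the gates are correct and that the circuit accepts. By (i), they have exactly one solution $y(v)$ for each $v$.

The $y_t$ will not be variables of our problem, so the criterion cannot branch on them. The variables form an $R\times\ell$ array $(x_{ts})$, whose columns are the blocks. We substitute

$$y_t=\sum_{s=1}^\ell x_{ts}-\ell/2$$

in the above inequalities, and add $0\le y_t\le1$. For every $i\le d$, row $t$, column $s$, and value $\sigma$, we also impose

$$|x_{ts}-\sigma|\le y_i+\Delta_{i,s,\sigma}(y).$$

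Here $\Delta_{i,s,\sigma}$ counts the positions at which the label bits of $a_i$ differ from the code of $(s,\sigma)$. These constraints are linear, since the left side is $x_{ts}$ or $1-x_{ts}$. Thus $x$ is feasible exactly when, for some $v$, its row sums encode $y(v)$ and it obeys $v$.

Give each variable of row $i\le d$ the cost $2^{d-i}$, and all other variables the cost 0. A feasible point then costs $C+v$, where $C=(2^d-1)\ell/2$. This proves (I).

At a node with at most $2d$ touched columns, the row sums of $x^J$ are below $\ell/2$, so $x^J$ is infeasible. Take a point of $Q$ obeying $\rho(Q)$. At most $3d<\ell/2$ columns are touched or pinned by $\rho(Q)$. In the remaining columns, of which there are at least $\ell/2+1$, we can adjust the row sums to encode $y(\rho(Q))$. This proves (II).

It remains to prove (9). Given $K$, the problem can be written down in polynomial time. Given also the pairs of the proper prefixes of $v$, one can quickly decide whether a face contains a feasible point of cost $C+v$. One fixes the pinned columns, checks for conflicts, and checks that each row can attain its required sum.

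In the preceding faces, only words $v$ not beginning with $u$ need be tried. Perfect signals for these faces can therefore be computed without asking for the pair of any word beginning with $u$. There are at most $2^d$ records, so by (3) the whole walk can be simulated in time $2^{O(d)}\kappa^{O(1)}$.

Fix a plan and an index $t$. Let a circuit simulate the walk up to the $t$th exposure, rejecting if the walk fails earlier. It then names the current $u$, and accepts if the label it receives meets the requirement. With the true value it accepts with probability $\Pr(E_t)$. With random bits it accepts with probability $\beta_t\Pr(E_{t-1})$.

For large $\kappa$, (ii) gives (9) with $\eta=2^{-\kappa^\varepsilon}$. Then $d\,4^d\eta\to0$, while $k\ge\lfloor\sqrt d/8\rfloor$. Since $n=R\ell$ is bounded by a polynomial in $\kappa$ that is independent of the criterion, Lemma 4 and averaging over the keys prove (b). ∎

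## SOME REMARKS ON THE SCOPE OF THE RESULTS

(a) *Random costs.* The worst case is unlikely to appear in tests with randomly generated costs. BEIER, RÖGLIN, AND VÖCKING [19] proved the following for independent costs on $[0,1]$ with densities at most $\varphi$: in any set of zero-one vectors ordered in advance, the expected number that are cheaper than all their predecessors is $O(\varphi n^2)$. This bounds $\mathrm EZ$ for every criterion that reads neither the costs nor the records.

(b) *The single pass.* The lower bounds concern one depth-first pass whose ceiling is the cost of the best solution found. If restarts with trial ceilings are allowed, perfect signals and bisection solve any problem with integer data in polynomially many steps.

(c) *What remains open.* Theorem 2 is an existence theorem, and we do not know an explicit criterion with its property. We have not determined the best constant in Theorem 4(a). Nor do we know whether Hypothesis V can be replaced by a worst-case complexity assumption.

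## NUMERICAL EXAMPLES

*Example 1. (Balas' criterion.)* For $n\ge2$ and $1\le k\le n$, minimize $\sum_j2^{n-j}x_j$ subject to

$$\sum_j(n^2-j)\,x_j\ge(k-1)n^2+\tfrac12.$$

A point is feasible exactly when it has at least $k$ ones. Balas chooses the variable that leaves the least total violation, breaking ties by least cost. He thus takes the free variable of smallest index while $|J|\le k-2$, and that of largest index when $|J|=k-1$. His steps 4 and 7 are never reached, since they require an equality that the term $\tfrac12$ excludes.

Let $x$ have exactly $k$ ones, including $x_n$, and follow its path. While the ceiling exceeds $cx$, no variable of its support is discarded. If a variable $j$ outside the support is chosen, then $j$ is smaller than all the indices still missing from $J$. Every point of the branch $x_j=1$ then costs more than $x$. So the ceiling stays above $cx$ until $x$ is recorded, and

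$$Z\ge\binom{n-1}{k-1}.$$

For $k=\lceil n/2\rceil$ this is of order $2^n/\sqrt n$. For $n=100$ the original algorithm makes more than $5\cdot10^{28}$ records, however strong its signals. By Theorem 1, the random criterion makes fewer than $5\cdot10^8$ in expectation.

*Example 2. (The restriction to improving variables.)* Let $n=2r$. Minimize $\sum_{i=1}^r2^{r-i}x_i$ subject to

$$x_1+x_1'\ge1,\qquad x_{i+1}+x_{i+1}'\ge x_i+x_i'.\qquad(1\le i<r)$$

Suppose that the choice is uniform among the improving free variables. When one variable from each of the first $i-1$ pairs has been set to 1, the only improving variables are $x_i$ and $x_i'$. We claim that if such a node is entered with $z^*-cx^J\ge2^{r-i+1}$, its search makes $(3/2)^{r-i+1}$ records in expectation.

This is clear for $i=r+1$, and we proceed by downward induction. If $x_i'$ is chosen first, its branch lowers the ceiling to $cx^J$, and nothing more is recorded. If $x_i$ is chosen first, its branch leaves the ceiling at $cx^J+2^{r-i}$, and the induction hypothesis applies to both branches. The claim follows, and

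$$\mathrm EZ=(3/2)^{n/2}.$$

On this problem, confining the random choice to improving variables raises the expected number of records from at most $e^{2\sqrt n}$ to an exponential.

## REFERENCES

1. E. BALAS, "An Additive Algorithm for Solving Linear Programs with Zero-One Variables," *Opns. Res.* **13**, 517–546 (1965).
2. F. GLOVER AND S. ZIONTS, "A Note on the Additive Algorithm of Balas," *Opns. Res.* **13**, 546–549 (1965).
3. R. G. JEROSLOW, "Trivial Integer Programs Unsolvable by Branch-and-Bound," *Math. Programming* **6**, 105–109 (1974).
4. V. CHVÁTAL, "Hard Knapsack Problems," *Opns. Res.* **28**, 1402–1411 (1980).
5. S. S. DEY, Y. DUBEY, AND M. MOLINARO, "Lower Bounds on the Size of General Branch-and-Bound Trees," arXiv:2103.09807.
6. D. R. SMITH, "Random Trees and the Analysis of Branch and Bound Procedures," *J. ACM* **31**, 163–188 (1984).
7. G. KALAI, "A Subexponential Randomized Simplex Algorithm," *Proc. 24th STOC*, 475–482 (1992).
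8. J. MATOUŠEK, M. SHARIR, AND E. WELZL, "A Subexponential Bound for Linear Programming," *Algorithmica* **16**, 498–516 (1996).
9. B. GÄRTNER, "The Random-Facet Simplex Algorithm on Combinatorial Cubes," *Random Structures and Algorithms* **20**, 353–381 (2002).
10. J. MATOUŠEK, "Lower Bounds for a Subexponential Optimization Algorithm," *Random Structures and Algorithms* **5**, 591–607 (1994).
11. O. FRIEDMANN, T. D. HANSEN, AND U. ZWICK, "Random-Facet and Random-Bland Require Subexponential Time Even for Shortest Paths," arXiv:1410.7530.
12. V. LIFSCHITZ AND B. PITTEL, "The Number of Increasing Subsequences of the Random Permutation," *J. Combin. Theory A* **31**, 1–20 (1981).
13. D. ANDERSON, P. LE BODIC, AND K. MORGAN, "Further Results on an Abstract Model for Branching and Its Application to Mixed-Integer Programming," arXiv:1909.01472.
14. S. MICALI, M. RABIN, AND S. VADHAN, "Verifiable Random Functions," *Proc. 40th FOCS*, 120–130 (1999).
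15. Y. DODIS AND A. YAMPOLSKIY, "A Verifiable Random Function with Short Proofs and Keys," *Proc. PKC*, 416–431 (2005).
16. L. ADLEMAN, "Two Theorems on Random Polynomial Time," *Proc. 19th FOCS*, 75–83 (1978).
17. P. ERDŐS AND A. RÉNYI, "Probabilistic Methods in Group Theory," *J. Analyse Math.* **14**, 127–138 (1965).
18. I. SCHURR AND T. SZABÓ, "Finding the Sink Takes Some Time," *Discrete Comput. Geom.* **31**, 627–642 (2004).
19. R. BEIER, H. RÖGLIN, AND B. VÖCKING, "The Smoothed Number of Pareto Optimal Solutions in Bicriteria Integer Optimization," *Proc. 12th IPCO*, 53–67 (2007).
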